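# What Is a Policy Update Worth? Switching Gains in Average Reward Constrained MDPs with General Parameterized Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for average reward Constrained Markov Decision Processes (CMDPs) often run one parameterized policy per epoch of $H$ steps. Each change of policy leaves a difference of bias functions in the regret, which existing analyses bound as an error. We determine how much reward this term can earn.

For every compact policy class, the best feasible reward rate is $J_D+\Gamma/H+o(1/H)$. Here $J_D$ is the parameterized dual value and $\Gamma$ is the value of an optimal transport problem. Without a constraint, $\Gamma=0$ for almost every reward. With a constraint and a mild condition on the class, a duality gap forces $\Gamma>0$ for almost every reward.

We also give a learner whose regret against the best schedule, and whose constraint violation, are $\tilde O(\sqrt T+H)$. Existing methods give $\tilde O(\sqrt{HT})$. For a class of $N$ policies with mixing time $\tau$, our bound is $\tilde O(\sqrt{\tau NT}+NH)$, which is minimax optimal up to logarithms.

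## 1 Introduction

In average reward Reinforcement Learning (RL), an agent follows a single trajectory and is judged by its long-run performance. A CMDP adds a long-run requirement, such as a power budget. In large problems the agent is usually confined to a parameterized class of policies.

Bai, Mondal and Aggarwal [1] gave the first regret analysis of this setting. Their algorithm divides the horizon $T$ into $K$ epochs of length $H=\tilde\Theta(T^{2/5})$ and runs one policy per epoch. Their proof meets two separate obstacles. The parameterized problem can have a duality gap, and the regret contains a *switching term*, a sum of differences between the bias functions of consecutive policies. They show that the switching term is small in absolute value.

That term has a sign, however, and the algorithm controls it. This suggests a question that, to our knowledge, has not been asked.

> How much can an algorithm gain from the switching term, and can it learn to collect this gain?

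The answer connects the two obstacles. A suboptimal policy loses order $H$ in an epoch, whereas a favorable starting state gains only a constant. Hence the state matters only when policies are nearly tied. Without a constraint, ties are accidents. Under a duality gap, the optimal multiplier necessarily creates one. The constraint then dictates how often each tied policy runs, but leaves the agent free to choose when.

| Algorithm | Benchmark | Regret | Constraint |
|---|---|---|---|
| Primal-dual policy gradient [1] | Optimum less approximation error | $\tilde O(T^{4/5})$ | Yes |
| Primal-dual actor-critic [2, 3] | Optimum less approximation errors | $\tilde O(\sqrt T)$ | Yes |
| Policy advice [6] | Best single policy of a finite class | $\tilde O(\sqrt T)$ | No |
| [7], with epochs as options | Best schedule | $\tilde O(\sqrt{HT})$ | No |
| [4], with epochs as steps | Best schedule | $\tilde O(\sqrt{HT})$ | Yes |
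| This paper | Best schedule | $\tilde O(\sqrt T+H)$ | Yes |

*Table 1: Dependence on $T$ and $H$ only. The assumptions differ between rows.*

**Challenges and Contribution:** Let $J_D$ be the reward rate of the best feasible mixture of policies in the class, and let $\Delta$ be its shortfall from the unrestricted optimum. With the epochs of [1] and expected violation $o(K)$, we prove that the optimal regret is
$$T\Delta-\Gamma K+o(K).$$
When $\Gamma>0$, the regret against the best mixture is therefore negative, of size $\tilde\Theta(T^{3/5})$.

- The policy chosen in one epoch determines the law of the next starting state. We handle this feedback through a transport problem, which gives $\Gamma$ exactly (Theorem 1).
- We characterize when $\Gamma>0$ and show that a duality gap generically implies it (Theorem 2). If the Lagrangian instead has a unique nondegenerate maximizer, the gain is $O(H^{-2})$, and we find its constant (Theorem 3).
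- Updating a multiplier once per epoch, or drawing policies independently, leads to errors of order $\sqrt{HT}$. For the epochs of [1], this is about $T^{7/10}$ and swamps the gain. We fix the number of runs of each policy in advance and let the states decide only their order. A scheduling mistake then costs $O(\tau)$ rather than $O(H)$ (Theorems 4 and 5).
- Algorithms whose average parameter step vanishes collect only $o(K)$ (Theorem 6).

**Related work for unconstrained average reward RL:** It is classical that state-dependent switching can improve on each of the given policies [8, 9], and that bias breaks ties between equal gains [10]. Gains from state-blind switching appear in Parrondo's games [11] and in stochastic pumps [12]. The closest learning results concern policy advice [6] and options [7]. We borrow optimism, doubling and a two-state hard instance from [13], and the estimation of bias from short windows from [14].

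**Related work for constrained RL:** The rate of [1] has been improved to $\tilde O(\sqrt T)$, up to approximation errors [2, 3]. Tabular $\tilde O(\sqrt T)$ bounds appear in [4, 5]. The $\sqrt{HT}$ cost of epoch-wise dual updates is discussed in [5], which avoids it by reacting to the accumulated cost at every step. That is not possible when the policy is fixed for an epoch. The parameterized duality gap is bounded in [15]. In [16], switching between Lagrangian maximizers is used to obtain feasibility. Our subject is the reward available beyond the dual value.

## 2 Formulation

The CMDP has $S$ states, $A$ actions, a transition kernel $P$, a reward $r(s,a)\in[0,1]$ and a cost $c(s,a)\in[-1,1]$. The learner does not know $P$, and it observes $r$ and $c$ at the pairs it visits. The parameter set $\Theta\subset\mathbb R^{\mathrm d}$ is compact, possibly finite, and $\theta\mapsto\pi_\theta$ is continuous.

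**Assumption 1.** Every stationary policy induces an irreducible and aperiodic chain.

Let $P^\theta$ and $d^\theta$ be the state kernel and stationary distribution of $\pi_\theta$. For $g\in\{r,c\}$, write $g_t=g(s_t,a_t)$ and $g^\theta(s)=\sum_a\pi_\theta(a|s)g(s,a)$. The gain and the bias are
$$J_g(\theta)=d^\theta\cdot g^\theta,\qquad V_g^\theta=\sum_{t\ge0}\big((P^\theta)^tg^\theta-J_g(\theta)\big).$$
These quantities and $d^\theta$ are smooth functions of $\pi_\theta$, and $d^\theta\cdot V_g^\theta=0$. We put $J_\lambda=J_r+\lambda J_c$ and $V_\lambda=V_r+\lambda V_c$.

**Assumption 2 (Slater condition).** Some $\bar\theta\in\Theta$ has $J_c(\bar\theta)\ge\delta$, where $\delta\in(0,1)$.

As in [1], the learner knows $T$ and bounds $\tau\in\mathbb N$ and $t_{\rm hit}$ on the mixing and hitting times:
$$\|(P^\theta)^\tau(s,\cdot)-d^\theta\|_1\le\tfrac14,\qquad d^\theta(s)\ge1/t_{\rm hit}\qquad\text{for all }s,\theta.$$
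Let $\ell=\lceil\log_2T\rceil$ and $T=KH$. We assume
$$H\ge16\,\tau\,t_{\rm hit}\,\ell^2,\tag{1}$$
which the epochs of [1] satisfy for large $T$. Since $t_{\rm hit}\ge S$, it implies $\tau S\le H$.

An *epoch algorithm* observes the starting state $z_k=s_{(k-1)H}$, chooses $\theta_k\in\Theta$ using the whole history, and runs $\pi_{\theta_k}$ for $H$ steps. Let $\pi^*$ be the best unrestricted policy with $J_c\ge0$. Then
$$\mathrm{Reg}_T=\sum_{t<T}(J_r^{\pi^*}-r_t),\qquad \mathrm{Vio}_T=-\sum_{t<T}c_t.$$

The Bellman equation gives the decomposition used in [1, Section 5]:
$$\begin{aligned}\mathbf E\sum_{t<T}g_t&=\mathbf E\sum_{k=1}^K\big[HJ_g(\theta_k)+V_g^{\theta_k}(z_k)-V_g^{\theta_k}(z_{k+1})\big]\\&=H\,\mathbf E\sum_{k=1}^KJ_g(\theta_k)+\underbrace{\mathbf E\sum_{k=2}^K\big[V_g^{\theta_k}(z_k)-V_g^{\theta_{k-1}}(z_k)\big]}_{\text{switching term}}+O(\tau).\end{aligned}\tag{2}$$

We write $\mu[f]$ for the integral of $f$ under $\mu$. A *mixture* is a probability measure $q$ on $\Theta$. By Lemma 6 in Appendix D, the parameterized dual value is also the value of the best mixture:
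$$J_D=\min_{\lambda\ge0}\max_{\theta\in\Theta}J_\lambda(\theta)=\max\{q[J_r]:q[J_c]\ge0\}.$$
Let $\Lambda^*$ and $\mathcal Q^*$ be the sets of optimal multipliers and optimal mixtures, and let $\Delta=J_r^{\pi^*}-J_D$. There is a *duality gap* if $J_D>\max\{J_r(\theta):J_c(\theta)\ge0\}$.

If policies are used with frequencies $q$, then epochs end, and hence begin, in states distributed approximately as $d^q=\int d^\theta\,q(\mathrm d\theta)$. This motivates our benchmark.

**Definition 1.** A *plan* is a probability measure $\gamma$ on pairs $(s,\theta)$ whose state marginal $\gamma_S$ equals $d^q$, where $q$ is its policy marginal. Let $\mathcal X$ be the set of plans. The *switching value* is
$$\Phi_H=\max\big\{\gamma[J_r+V_r/H]\;:\;\gamma\in\mathcal X,\ \gamma[J_c+V_c/H]\ge0\big\}.$$

The plan $\gamma^q(s,\mathrm d\theta)=d^\theta(s)q(\mathrm d\theta)$ describes running each policy in one long block. It has $\gamma^q[V_g]=0$, so $\Phi_H\ge J_D$. Section 5 shows that $\Phi_H$ is the best feasible reward rate of epoch algorithms.

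**Example.** The state $s\in\{\pm1\}$ flips with probability $\varepsilon\le1/2$, whatever the action $a\in\{\pm1\}$. Let $c=a$ and $r=(2+sa-a)/4$, and let the class consist of the two constant policies. The only feasible one earns $1/4$, while $J_D=1/2$.

Here $V_c=0$ and $V_r^a(s)=sa/(8\varepsilon)$. Choosing $a=z_k$ in epoch $k$ gives $\Phi_H=1/2+1/(8\varepsilon H)$, so each epoch gains an amount of the order of the mixing time. Without the constraint, switching gains nothing once $H\ge1/(2\varepsilon)$.

## 3 Proposed Algorithm

We measure experience through known features $\phi(\theta)$ in the probability simplex of $\mathbb R^p$. There are two cases.

- **(a)** For a class of $N$ policies, $p=N$ and $\phi(\theta)$ is the indicator vector of $\theta$.
- **(b)** For an arbitrary class, $p=SA$ and $\phi_{sa}(\theta)=\pi_\theta(a|s)/S$.

**Lemma 1.** There are estimates $\hat J_g(\theta)$ and $\hat V_g^\theta$ and distributions $\hat d^\theta$, all continuous in $\theta$, with the following property. With probability at least $1-1/(2T)$, before every epoch $k$ and for all $\theta$ and $g$,
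$$H|\hat J_g(\theta)-J_g(\theta)|+\|\hat V_g^\theta-V_g^\theta\|_\infty+\tau\|\hat d^\theta-d^\theta\|_1\le\sum_{e=1}^p\phi_e(\theta)\min\Big\{\kappa_0H,\ \kappa_1\sqrt{H/n_e}\Big\},\tag{3}$$
where $n_e=\sum_{j<k}\phi_e(\theta_j)$. In case (a), $\kappa_0=3$ and $\kappa_1=\tilde O(\sqrt\tau)$. In case (b), $\kappa_0=\tilde O(\tau S)$ and $\kappa_1=\tilde O(\tau^{3/2}S\sqrt{t_{\rm hit}})$.

Algorithm 1 works in phases. A ledger $y(\theta)$ records the fractional number of epochs assigned to each policy, and $R$ epochs are reserved for rounding.

**Algorithm 1: Optimistic Switching with Quotas**

Set $y\equiv0$, $M=1+p(1+\ell)$ and $R=\min\{|\Theta|,(S+2)M\}$. While $\sum_\theta y(\theta)<K-R$, run the following phase.

1. Put $m_e=\sum_\theta y(\theta)\phi_e(\theta)$. Let $\beta(\theta)$ be the right side of (3) with $m_e$ in place of $n_e$. Put $U_g(s,\theta)=H\hat J_g(\theta)+\hat V_g^\theta(s)+4\beta(\theta)$.
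2. Maximize $\gamma[U_r]$ over probability measures $\gamma$ with $\gamma[U_c]\ge0$ and $\gamma_S=\int\hat d^\theta q(\mathrm d\theta)$, where $q$ is the policy marginal of $\gamma$. Take a solution with at most $S+2$ atoms. If the problem is infeasible, leave the loop.
3. Let $x\le K-R-\sum_\theta y(\theta)$ be the largest real number with $x\,q[\phi_e]\le\max\{1,m_e\}$ for all $e$.
4. Give each $\theta$ the quota $n(\theta)=\lceil y(\theta)+xq(\theta)\rceil-\lceil y(\theta)\rceil$. Then set $y\leftarrow y+xq$.
5. Run Algorithm 2.

After the loop, fill the remaining epochs with any policy.

The sparse solution in step 2 exists by Carathéodory's theorem, because the objective and the constraints involve at most $S+1$ independent linear functionals.

**Algorithm 2: Quota Execution**

Call a policy *open* if it has run fewer than $n(\theta)$ times in this phase. While some policy is open, do the following.

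1. Observe $z_k$ and draw a *request* $I_k\sim\gamma(\cdot\,|\,z_k)$. Draw it from $q$ if $\gamma_S(z_k)=0$.
2. If $I_k$ is open, run it for one epoch. Otherwise run a *substitute*: an open policy that has been used least often as a substitute in this phase.

A substitute consumes quota and can cause further substitutions later. The next lemma shows that this chain reaction costs only a logarithmic factor.

**Lemma 2.** Suppose that a phase involves $u$ policies and that $\theta$ is requested $a(\theta)$ times. Let $E=\sum_\theta(a(\theta)-n(\theta))_+$. Then there are at most $u+E(1+\ln u)$ substitutions.

## 4 Switching Value Analysis

In this section the CMDP and the class are fixed and $H\to\infty$. Define the optimal transport value
$$W(q,\lambda)=\max\{\gamma[V_\lambda]:\gamma\text{ has marginals }d^q\text{ and }q\}.$$

**Theorem 1.** We have $\Phi_H=J_D+\Gamma/H+o(1/H)$, where
$$\Gamma=\min_{\lambda\in\Lambda^*}\ \max_{q\in\mathcal Q^*}W(q,\lambda)\ \ge0.$$

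The next result says when the first-order gain is present.

**Theorem 2.**

**(a)** $W(q,\lambda)=0$ if and only if $V_\lambda^\theta-V_\lambda^{\theta'}$ is a constant function for all $\theta,\theta'$ in the support of $q$.

**(b)** Suppose an optimal mixture puts mass at least $m>0$ on each of $\theta$ and $\theta'$. Suppose also that some feasible stationary policy earns $J_D+\eta$ and is, in every state, a convex combination of $\pi_\theta$ and $\pi_{\theta'}$. Then $\Gamma\ge m\eta/t_{\rm hit}$.

**(c)** Suppose $\theta\mapsto\pi_\theta$ is Lipschitz and any two distinct policies in the class differ in at least $2\mathrm d+2$ states. (For a finite class, two states suffice.) Fix $P$ and $c$. Then, for Lebesgue almost every $r$, we have $\Gamma>0$ if and only if some optimal mixture uses two distinct policies. In particular, for these $r$, a duality gap implies $\Gamma>0$.

**(d)** Without a constraint, that is, for $c\equiv1$, we have $\Gamma=0$ for almost every $r$.

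By (b), if switching between the tied policies at every step helps, then switching arbitrarily rarely also helps.

The hypothesis of (c) is mild when $S$ is large compared with $\mathrm d$. Consider $\pi_\theta(a|s)\propto e^{\theta\cdot\varphi(s,a)}$ with generic features. Any $\mathrm d$ of the vectors $\varphi(s,a_1)-\varphi(s,a_2)$ are then independent, so distinct policies agree in at most $\mathrm d-1$ states. Hence $S\ge3\mathrm d+1$ suffices. Moreover, a duality gap survives small changes of $r$, because the primal and dual values are Lipschitz in $r$.

Without a tie, a smooth class can still gain by moving its parameter by $O(1/H)$ in response to the state.

**Theorem 3.** Let $\pi_\theta$ be $C^2$ in $\theta$. Suppose that, for some $\lambda\in\Lambda^*$, the function $J_\lambda$ has a unique maximizer $\theta^*$, which is interior to $\Theta$ and has $G=-\nabla^2J_\lambda(\theta^*)\succ0$. Suppose also that $J_c(\theta^*)>0$ or $\nabla J_c(\theta^*)\ne0$. Then
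$$\Phi_H=J_D+\frac{\operatorname{tr}(G^{-1}\Sigma)}{2H^2}+o(H^{-2}),\qquad \Sigma=\operatorname{Cov}_{s\sim d^{\theta^*}}\big(\nabla_\theta V_\lambda^\theta(s)\big|_{\theta=\theta^*}\big).$$

## 5 Regret and Violation Analysis

We first show that $\Phi_H$ cannot be beaten, even with full knowledge of the CMDP.

**Lemma 3.** Every epoch algorithm satisfies
$$\mathbf E[\mathrm{Reg}_T]+\tfrac2\delta\big(\mathbf E[\mathrm{Vio}_T]\big)_+\ge T(J_r^{\pi^*}-\Phi_H)-27\tau/\delta.$$

Algorithm 1 attains this value without knowing the CMDP or $\delta$.

**Theorem 4.** With probability at least $1-1/T$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le T(J_r^{\pi^*}-\Phi_H)+\mathcal E,\qquad\mathrm{Vio}_T\le\mathcal E,$$
where
$$\mathcal E=\begin{cases}\tilde O\big(\sqrt{\tau NT}+NH\big)&\text{for a class of }N\text{ policies},\\[2pt]\tilde O\big(\sqrt{\tau^3t_{\rm hit}S^3AT}+\tau S^2AH\big)&\text{for any compact class.}\end{cases}$$

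In the first bound, the state space enters only through condition (1). This bound cannot be improved beyond logarithms, even against the weaker benchmark $J_D$.

**Theorem 5.** Let $\tau\ge8$ and $12\le N\le K$, and let (1) hold with $t_{\rm hit}=3$. For every epoch algorithm there is an instance with $N$ policies, at most two states and $c\equiv1$ on which
$$T\Phi_H-\mathbf E\sum_tr_t\ \ge\ TJ_D-\mathbf E\sum_tr_t\ =\ \Omega\big(\sqrt{\tau NT}+NH\big).$$

Combining the preceding results answers the question of the introduction.

**Theorem 6.** Fix a CMDP and a class. Let $T\to\infty$ with $H=\tilde\Theta(T^\xi)$, where $0<\xi<1/2$.

**(a)** Algorithm 1 has $\mathrm{Reg}_T\le T\Delta-\Gamma K+o(K)$ and $\mathrm{Vio}_T\le\tilde O(\sqrt T)$, both in expectation and with probability at least $1-1/T$.

**(b)** Every epoch algorithm with $\mathbf E[\mathrm{Vio}_T]\le o(K)$ has $\mathbf E[\mathrm{Reg}_T]\ge T\Delta-\Gamma K-o(K)$.

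**(c)** If such an algorithm also has $\frac1K\sum_k\mathbf E\|\theta_{k+1}-\theta_k\|\to0$, then $\mathbf E[\mathrm{Reg}_T]\ge T\Delta-o(K)$.

A vanishing average step is the property by which [1] controls the switching term. Part (c) shows that the same property forfeits the gain.

## 6 Conclusions

We have determined the value of changing policies between epochs, and shown that learning to collect it costs no more, in the minimax sense for finite classes, than learning the best single policy. Generically, the first-order gain is absent without a constraint and present under a duality gap.

The gain is of lower order than the approximation loss $T\Delta$, so it reduces that loss without removing it. For finite classes, our algorithm solves one linear program per phase and does not estimate $P$. For infinite classes, it is model-based and needs global optimization over $\Theta$. An efficient method for that case, and the best learning rate for epochs shorter than (1), remain open.

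## Appendix A: Proofs for Lemmas in Section 3

Throughout the appendices, $L=\tau\ell+1$. We use Lemmas 4–6 of Appendix D freely. Concentration bounds are taken simultaneously over all epochs, counts, states and features, at a logarithmic cost.

### A.1 Proof of Lemma 1

Call the offsets $L,2L,\dots,BL$ of an epoch its *sample times*, where $B=\lfloor H/L\rfloor-1$. By (1), $B\ge3H/(4L)\ge6t_{\rm hit}\ell$. Each sample time begins a window of $L$ steps inside the epoch.

Condition on the history through the previous sampled action, or on the start of the epoch for the first sample. By Lemma 4, the next sampled state has a law within $2T^{-2}$ of $d^\theta$. In particular, it equals any given state with probability at least $1/(2t_{\rm hit})$.

**Case (a).** Suppose $\theta$ has run for $n\ge1$ epochs. Let $\hat J_g$ be the average of $g$ over their sample times, and let $\hat d$ be the empirical state distribution at those times. Azuma's inequality, with a union bound over the $2^S$ sets of states, gives
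$$|\hat J_g-J_g|=\tilde O\Big(\sqrt{\tau/(nH)}\Big),\qquad\|\hat d-d\|_1=\tilde O\Big(\sqrt{\tau S/(nH)}\Big)=\tilde O(n^{-1/2}).$$

The sample times of a given epoch miss a given state with probability at most $e^{-3\ell}\le T^{-4}$. Since $SK\le T$, we may assume that this never happens.

In each of the $n$ epochs, sum $g$ over the window that begins at the first sample time in state $s$. This sum has absolute value at most $L$, and its conditional mean is $LJ_g+V_g(s)+O(\tau T^{-2})$. Let $\hat V_g(s)$ be the average of these sums minus $L\hat J_g$. Azuma's inequality gives $\|\hat V_g-V_g\|_\infty=\tilde O(\tau/\sqrt n)$.

Since $\tau\le H$, the left side of (3) is $\tilde O(\sqrt{\tau H/n})$. It is also always at most $3H$, if we take $\hat J_g=0$, $\hat V_g=0$ and $\hat d$ uniform when $n=0$.

**Case (b).** Let $\hat P$ be the empirical kernel, with arbitrary rows at unvisited pairs. Let $\hat g$ equal $g$ at visited pairs and $0$ elsewhere. If the pair $e=(s,a)$ has been visited $v_e$ times, the same concentration bound gives
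$$w_e:=\|\hat P(\cdot|e)-P(\cdot|e)\|_1+\max_g|\hat g(e)-g(e)|\le\min\big\{3,\tilde O(\sqrt{S/v_e})\big\}.$$
The conditional probabilities of visiting $e$ at past sample times sum to at least $BSn_e/(2t_{\rm hit})$. The multiplicative Chernoff bound for martingales gives $v_e\ge BSn_e/(4t_{\rm hit})-\tilde O(1)$. Therefore
$$w_e\le\min\Big\{3,\ \tilde O\Big(\sqrt{\tau t_{\rm hit}/(Hn_e)}\Big)\Big\}.$$

Fix a state $s^\circ$ and define
$$\hat d^\theta=(\hat P^\theta)^L(s^\circ,\cdot),\qquad \hat J_g(\theta)=\hat d^\theta\cdot\hat g^\theta,\qquad \hat V_g^\theta=\sum_{t<L}\big((\hat P^\theta)^t\hat g^\theta-\hat J_g(\theta)\big).$$
Put $\eta=S\sum_e\phi_e(\theta)w_e$. Every row of $\hat P^\theta$ and every entry of $\hat g^\theta$ has error at most $\eta$. Hence every row of $(\hat P^\theta)^t$ has error at most $t\eta$.

By Lemma 4, the errors of $\hat d^\theta$ and $\hat J_g$ are $O(L\eta+T^{-2})$, and the error of $\hat V_g^\theta$ is $O(L^2\eta+LT^{-2})$. The left side of (3) is thus $O(HL\eta+1/T)$, which gives the stated $\kappa_0$ and $\kappa_1$. ∎

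### A.2 Proof of Lemma 2

The harmonic sum below is in the spirit of [18]. Let $o(\theta)$ count the uses of $\theta$ as a substitute so far, and let $b(\theta)$ count its refused requests so far. At the end of the phase, $n=a-b+o$.

Consider any moment between epochs. We have $\sum_\theta o(\theta)=\sum_\theta b(\theta)$, and $b=0$ for open policies. For a closed policy, $o$ has reached its final value and $b$ can only grow. Hence
$$\sum_{\theta\text{ open}}o(\theta)=\sum_{\theta\text{ closed}}\big(b(\theta)-o(\theta)\big)\le\sum_{\theta\text{ closed}}\big(a(\theta)-n(\theta)\big)\le E.$$
A substitute chosen while at least $j$ policies are open has therefore been a substitute at most $E/j$ times before. So the policy that is $j$th from last to close ends with $o\le1+E/j$. Summing over $j\le u$ proves the lemma. ∎

## Appendix B: Proofs for the Switching Value Analysis

Put $\epsilon=1/H$ and $\mathcal L_\epsilon(\gamma,\lambda)=\gamma[J_\lambda+\epsilon V_\lambda]$. Let $(\gamma_\epsilon,\lambda_\epsilon)$ be a saddle point given by Lemma 6. Let $\mathcal X^*$ be the set of plans whose policy marginal lies in $\mathcal Q^*$.

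These saddle points lie in a compact set. As $\epsilon\to0$, each of their limit points is a saddle point of $\mathcal L_0$, and so belongs to $\mathcal X^*\times\Lambda^*$.

### B.1 Proof of Theorem 1

We use the classical argument for differentiating a saddle value [17]. For $\gamma\in\mathcal X^*$ and $\lambda\in\Lambda^*$,
$$J_D+\epsilon\,\gamma[V_{\lambda_\epsilon}]\le\mathcal L_\epsilon(\gamma,\lambda_\epsilon)\le\Phi_H\le\mathcal L_\epsilon(\gamma_\epsilon,\lambda)\le J_D+\epsilon\,\gamma_\epsilon[V_\lambda].$$
The first inequality uses $\gamma[J_r]=J_D$ and $\gamma[J_c]\ge0$. The last uses $J_\lambda\le J_D$. Passing to convergent subsequences gives
$$\min_{\lambda\in\Lambda^*}\max_{\gamma\in\mathcal X^*}\gamma[V_\lambda]\le\liminf H(\Phi_H-J_D)\le\limsup H(\Phi_H-J_D)\le\max_{\gamma\in\mathcal X^*}\min_{\lambda\in\Lambda^*}\gamma[V_\lambda].$$
A max-min never exceeds the corresponding min-max, so all four quantities are equal. The first one is $\Gamma$. Finally, $W(q,\lambda)\ge\gamma^q[V_\lambda]=0$. ∎

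### B.2 Proof of Theorem 2

If $q\in\mathcal Q^*$ and $\lambda\in\Lambda^*$, then $q[J_\lambda]\ge J_D=\max_\theta J_\lambda(\theta)$. Hence $J_\lambda=J_D$ on the support of $q$.

**(a)** If the differences are constant, then $V_\lambda^\theta(s)=f_1(s)+f_2(\theta)$ on the support. Every coupling then has the same value as $\gamma^q$, namely $0$.

Otherwise there are states $s,s'$ and support points $\theta,\theta'$ with $h(\theta)>h(\theta')$, where $h(\vartheta)=V_\lambda^\vartheta(s)-V_\lambda^\vartheta(s')$. Choose neighborhoods $O$ of $\theta$ and $O'$ of $\theta'$ with $\inf_Oh>\sup_{O'}h$. Let $q_O$ and $q_{O'}$ be $q$ conditioned on them, and let $m=\min\{q(O),q(O')\}>0$. Set
$$\gamma=\gamma^q+\frac m{t_{\rm hit}}\,(\mathbf 1_s-\mathbf 1_{s'})\otimes(q_O-q_{O'}).$$
This measure is nonnegative because $d^\vartheta\ge1/t_{\rm hit}$, and it has the same marginals as $\gamma^q$. Its value is $\frac m{t_{\rm hit}}(q_O[h]-q_{O'}[h])>0$.

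**(b)** Fix $\lambda\in\Lambda^*$, put $g=r+\lambda c$, and let $\sigma$ be the span (maximum minus minimum) of $V_\lambda^\theta-V_\lambda^{\theta'}$. The construction in (a), applied to the two atoms, gives $W(q,\lambda)\ge m\sigma/t_{\rm hit}$.

The Bellman equations of the two policies give
$$g^\theta+P^\theta V_\lambda^\theta-V_\lambda^\theta=J_D,\qquad g^{\theta'}+P^{\theta'}V_\lambda^\theta-V_\lambda^\theta=J_D+(P^{\theta'}-I)(V_\lambda^\theta-V_\lambda^{\theta'})\le J_D+\sigma.$$
Combine these state by state, and average under the stationary distribution of the combined policy. Its Lagrangian gain is then at most $J_D+\sigma$. Since that policy is feasible, $\eta\le\sigma$. This holds for every $\lambda\in\Lambda^*$, which proves (b).

**(c)** Call $g\in\mathbb R^{SA}$ *degenerate* for a pair $\pi_\theta\ne\pi_{\theta'}$ if their gains for $g$ agree and their biases for $g$ differ by a constant. Let $Q_g^\theta=g-J_g(\theta)+PV_g^\theta$. For degenerate $g$, the two Bellman equations imply
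$$\sum_a\big(\pi_{\theta'}(a|s)-\pi_\theta(a|s)\big)\,Q_g^\theta(s,a)=0\quad\text{for all }s.\tag{4}$$

Keep the equations at $2\mathrm d+2$ states where the policies differ. They are linear in $g$, and we claim they are independent. If $g^\theta\equiv0$, then $Q_g^\theta=g$. Distinct probability vectors are linearly independent, so such a $g$ can give the left sides of the kept equations any values we like. This proves the claim.

Near the pair $(\theta,\theta')$, some fixed minor of order $2\mathrm d+2$ therefore stays invertible. The solutions of the kept equations are then a locally Lipschitz function of $(\theta,\theta')$ and of $SA-2\mathrm d-2$ free coordinates. Countably many such neighborhoods cover all pairs.

Now consider the rewards $r$ for which $r+\lambda c$ is degenerate for some pair and some $\lambda$. They lie in countably many Lipschitz images of subsets of a space of dimension
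$$2\mathrm d+(SA-2\mathrm d-2)+1=SA-1.$$
Hence they form a null set. For a finite class, the pair contributes no dimensions, so two equations suffice.

Take $r$ outside this null set. If some $q\in\mathcal Q^*$ uses two distinct policies, then (a) gives $W(q,\lambda)>0$ for every $\lambda\in\Lambda^*$. The minimum defining $\Gamma$ is attained, so $\Gamma>0$. If no optimal mixture does, then (a) gives $\Gamma=0$. Under a duality gap, no single policy is an optimal mixture.

**(d)** Let $\nu^\theta(s,a)=d^\theta(s)\pi_\theta(a|s)$. The convex function $r\mapsto\max_\theta\nu^\theta\cdot r$ is differentiable almost everywhere. At such an $r$, the maximizing $\nu^\theta$ is unique. It determines the policy because $d^\theta>0$. Now apply (a). ∎

### B.3 Proof of Theorem 3

The only optimal mixture is the point mass at $\theta^*$. Hence $J_c(\theta^*)\ge0$ and $\lambda J_c(\theta^*)=0$, and the state marginal of $\gamma_\epsilon$ tends to $d^*=d^{\theta^*}$. Define
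$$Y_g^\theta(s)=V_g^\theta(s)-V_g^{\theta^*}(s)+d^\theta\cdot V_g^{\theta^*}.$$
Every plan satisfies $\gamma[Y_g]=\gamma[V_g]$, because $\gamma_S=d^q$. Moreover, $Y_g^{\theta^*}=0$ and $d^\theta\cdot Y_g^\theta=0$.

Let $\zeta(s)=\nabla_\theta Y_\lambda^\theta(s)|_{\theta=\theta^*}$. Differentiating the last identity shows that $\zeta$ has mean zero under $d^*$. It differs from $\nabla_\theta V_\lambda^\theta|_{\theta=\theta^*}$ by a constant, so its second moment matrix is $\Sigma$.

*Upper bound.* By compactness and $G\succ0$, there are $\mu,C>0$ such that $J_\lambda(\theta)\le J_D-\mu\|\theta-\theta^*\|^2$ and $|Y_\lambda^\theta(s)|\le C\|\theta-\theta^*\|$ on $\Theta$. The maximizers of $J_\lambda(\theta)+\epsilon Y_\lambda^\theta(s)$ are thus within $O(\epsilon)$ of $\theta^*$. Uniformly over bounded $v$, Taylor's theorem gives
$$J_\lambda(\theta^*+\epsilon v)+\epsilon Y_\lambda^{\theta^*+\epsilon v}(s)=J_D+\epsilon^2\big(\zeta(s)\cdot v-\tfrac12v^\top Gv\big)+o(\epsilon^2).\tag{5}$$
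The bracket is largest at $v=G^{-1}\zeta(s)$, where it equals $\frac12\zeta(s)^\top G^{-1}\zeta(s)$. Since $\Phi_H\le\gamma_\epsilon[J_\lambda+\epsilon Y_\lambda]$, averaging over $s$ proves the upper bound.

*Lower bound.* For $|b|\le\epsilon^{-1/2}$, let
$$\theta_b(s)=\theta^*+\epsilon G^{-1}\zeta(s)+\epsilon^2b\,\nabla J_c(\theta^*).$$
The positive kernel $s\mapsto d^{\theta_b(s)}$ has a unique stationary law $\rho_b=d^*+O(\epsilon)$, which is continuous in $b$. The law $\gamma$ of $(s,\theta_b(s))$ under $s\sim\rho_b$ is a plan.

If $J_c(\theta^*)>0$, then $\lambda=0$, and $b=0$ gives a feasible plan for small $\epsilon$. Otherwise $J_c(\theta^*)=0$. Since $\rho_b[\zeta]=O(\epsilon)$, we then have, uniformly in $b$,
$$\gamma[J_c+\epsilon Y_c]=\epsilon^2b\,\|\nabla J_c(\theta^*)\|^2+O(\epsilon^2).$$
By the intermediate value theorem, this vanishes for some $b=O(1)$.

In both cases the plan is feasible and its objective equals $\gamma[J_\lambda+\epsilon Y_\lambda]$. Equation (5) gives the matching lower bound. ∎

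## Appendix C: Proofs for the Regret and Violation Analysis

### C.1 Proof of Lemma 3

Let $\gamma$ be the law of $(z_k,\theta_k)$ for a uniformly random $k$, and let $q$ be its policy marginal. Given $(z_k,\theta_k)$, the law of $z_{k+1}$ is within $2T^{-2}$ of $d^{\theta_k}$. Therefore
$$|\mathbf EV_g^{\theta_k}(z_{k+1})|\le6\tau T^{-2},\qquad\|\gamma_S-d^q\|_1\le2/K+2T^{-2}.$$
Lemma 5 turns $\gamma$ into a plan $\gamma'$ with the same policy marginal. By the first line of (2),
$$\Big|\mathbf E\sum_tg_t-T\gamma'[J_g+V_g/H]\Big|\le3\tau(2+4/T)\le9\tau.$$
Lemma 6 gives $\lambda\in[0,2/\delta]$ with $\gamma'[J_\lambda+V_\lambda/H]\le\Phi_H$. Thus $\mathbf E\sum_t(r_t+\lambda c_t)\le T\Phi_H+27\tau/\delta$, and the lemma follows. ∎

### C.2 Proof of Theorem 4

We may assume $p\le K$ and $R<K$, since otherwise the bound is trivial.

**Step 1: Bookkeeping.** In every phase but the last, some $m_e$ grows by $\max\{1,m_e\}$. Hence there are at most $M$ phases, and they use at most $R$ distinct policies. After each phase, $\theta$ has run exactly $\lceil y(\theta)\rceil$ times. So the loop uses at most $K$ epochs, and $n_e\ge m_e$. On the event of Lemma 1, the left side of (3) is therefore at most $\beta(\theta)$.

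The increments of $m_e$ made while $m_e<1$ total at most $2$. A later increment $h\le m_e$ satisfies $h/\sqrt{m_e}\le3(\sqrt{m_e+h}-\sqrt{m_e})$. Since $\sum_em_e\le K$,
$$\sum_{\rm phases}x\,q[\beta]\le2p\kappa_0H+3\kappa_1\sqrt{pT}.\tag{6}$$

**Step 2: Optimism.** Let $\gamma^*$ attain $\Phi_H$, and let $q^*$ be its policy marginal. Use Lemma 5 to change its state marginal to $\int\hat d^\theta q^*(\mathrm d\theta)$. This changes the integral of $V_g$ by at most $3q^*[\beta]$. Replacing $HJ_g+V_g$ by its estimate costs at most $q^*[\beta]$ more. The bonus $4\beta$ covers both errors.

The program in step 2 of Algorithm 1 is therefore feasible, and its solution has $\gamma[U_r]\ge H\Phi_H$. Consequently,
$$\gamma[HJ_r+V_r]\ge H\Phi_H-5q[\beta],\qquad\gamma[HJ_c+V_c]\ge-5q[\beta].\tag{7}$$

**Step 3: Executing one phase.** Condition on the start of a phase, which has $n=\sum_\theta n(\theta)$ epochs. For a function $f(s,\theta)$, put $\bar f(s)=\sum_\theta\gamma(\theta|s)f(s,\theta)$.

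For each epoch $k$ of the phase but the first, the conditional mean of $f(z_k,I_k)$, given the history through the choice of $\theta_{k-1}$, is within $2T^{-2}\|f\|_\infty$ of $d^{\theta_{k-1}}\cdot\bar f$. The quotas are met exactly. So, up to one missing term, the distributions $d^{\theta_{k-1}}$ sum to $\sum_\theta n(\theta)d^\theta$, whatever the order of play. Since $|n(\theta)-xq(\theta)|\le1$,
$$\Big\|\sum_\theta n(\theta)d^\theta-x\gamma_S\Big\|_1\le S+2+x\,q[\beta]/\tau.$$

Apply Azuma's inequality to $f=V_r$, to $f=V_c$, and to the indicators of the at most $2^{S+2}$ sets of policies in the phase. With high probability, all these functions satisfy
$$\Big|\sum_kf(z_k,I_k)-x\gamma[f]\Big|\le\|f\|_\infty Z,\qquad Z=\tilde O\big(S+\sqrt{Sn}\big)+x\,q[\beta]/\tau.$$
The indicators give $E\le Z+S+2$ in Lemma 2, so there are $\tilde O(Z)$ substitutions. Each changes a bias term by at most $6\tau$. Hence
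$$\sum_{k\in\rm phase}V_g^{\theta_k}(z_k)\ge x\,\gamma[V_g]-\tilde O(\tau Z).\tag{8}$$
By Cauchy–Schwarz and $\tau S\le H$,
$$\sum_{\rm phases}\tau Z\le\tilde O\big(pH+\sqrt{\tau pT}\big)+\sum_{\rm phases}x\,q[\beta].\tag{9}$$

**Step 4: Realized rewards and costs.** The sum of $g$ over the first $L$ steps of epoch $k$ has conditional mean $LJ_g(\theta_k)+V_g^{\theta_k}(z_k)+O(\tau T^{-2})$. By Azuma's inequality, the total deviation of these sums is $\tilde O(L\sqrt K)=\tilde O(\sqrt{\tau T})$.

Group the remaining steps by their offset modulo $L$. Each group has at most $T/L$ steps. Within a group, the terms $g_t-J_g(\theta_k)$ are bounded martingale differences, up to errors of $2T^{-2}$. The $L$ groups together thus deviate by $\tilde O(\sqrt{LT})$. With high probability,
$$\sum_tg_t\ge\sum_k\big[HJ_g(\theta_k)+V_g^{\theta_k}(z_k)\big]-\tilde O(\sqrt{\tau T}).\tag{10}$$

**Step 5: Conclusion.** The final run counts dominate the ledger and exceed it by $R$ in total. Rounding and the leftover epochs therefore cost $O(RH)$. Also, $\sum_{\rm phases}x=K-R$ and $\Phi_H\le2$. Combining (6)–(10), both $T\Phi_H-\sum_tr_t$ and $-\sum_tc_t$ are at most
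$$\tilde O\Big((\kappa_1+\sqrt\tau)\sqrt{pT}+(p\kappa_0+R)H\Big).$$
Take the total failure probability in Steps 3 and 4 to be $1/(2T)$. Substituting the values from Lemma 1 completes the proof. ∎

### C.3 Proof of Theorem 5

In both constructions there are $N$ actions, and the class consists of the constant policies.

First take one state, and give reward $1$ to a uniformly random action and $0$ to the others. On average, any algorithm spends at least $(N-1)/2$ epochs on other actions. This gives $\Omega(NH)$.

For the other term, we adapt the instance of [13]. The states are $0$ and $1$, the reward equals the state, and $s_0=0$. Put $\varepsilon=2/\tau\le1/4$ and $\eta=\frac1{12}\sqrt{N/(\varepsilon T)}\le1$. The state flips with probability $\varepsilon$, except that one action $a^*$ leaves state $0$ with probability $\varepsilon(1+\eta)$. The bounds $\tau$ and $t_{\rm hit}=3$ are valid for this instance.

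The best policy has $V(1)-V(0)=1/(\varepsilon(2+\eta))$. By its Bellman equation and $V(s_T)\ge V(s_0)$, the expected regret is at least $\eta/3$ times the expected number of plays of other actions in state $0$. By induction on $t$, $\Pr(s_t=0)\ge1/3$ under any algorithm.

Let $\mathbf E_0$ refer to the instance with $\eta=0$, and let $X$ count the plays of $a^*$ in state $0$. Choose $a^*$ with $\mathbf E_0X\le T/N$. The divergence between the two laws of the trajectory is
$$\mathbf E_0X\cdot\mathrm{kl}\big(\varepsilon,\varepsilon(1+\eta)\big)\le2\varepsilon\eta^2T/N.$$
Pinsker's inequality gives $\mathbf EX\le T/N+T/12\le T/6$. The expected regret is thus at least $\eta T/18=\Omega(\sqrt{\tau NT})$. The worse of the two constructions proves the theorem. ∎

### C.4 Proof of Theorem 6

Theorem 1 gives $T(J_r^{\pi^*}-\Phi_H)=T\Delta-\Gamma K+o(K)$. Since $\xi<1/2$, the error in Theorem 4 is $\mathcal E=\tilde O(\sqrt T)=o(K)$. The failure event adds $O(1)$ to the expectations. This proves (a), and Lemma 3 proves (b).

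For (c), fix $\lambda\in\Lambda^*$. By uniform continuity, for every $\eta>0$ there is $C_\eta$ with $\|V_\lambda^\theta-V_\lambda^{\theta'}\|_\infty\le\eta+C_\eta\|\theta-\theta'\|$. The switching term in (2) for $g=r+\lambda c$ is therefore $o(K)$. Since $J_\lambda\le J_D$, we get $\mathbf E[\mathrm{Reg}_T]+\lambda\mathbf E[\mathrm{Vio}_T]\ge T\Delta-o(K)$. ∎

## Appendix D: Auxiliary Lemmas

**Lemma 4.** For all $s,\theta,t$, we have $\|(P^\theta)^t(s,\cdot)-d^\theta\|_1\le2\cdot4^{-\lfloor t/\tau\rfloor}$. This is at most $2T^{-2}$ when $t\ge L-1$. Moreover, $\|V_g^\theta\|_\infty\le3\tau$ for $g\in\{r,c\}$.

*Proof.* Any two rows of $(P^\theta)^\tau$ are within total variation distance $1/4$. This kernel therefore contracts $\ell_1$ distances between distributions by the factor $1/4$. Summing the resulting bound over $t$ gives $\|V_g^\theta\|_\infty\le8\tau/3$. ∎

**Lemma 5.** Let $\gamma$ be a probability measure on pairs $(s,\theta)$, and let $\rho$ be a distribution on states. There is a probability measure $\gamma'$ with state marginal $\rho$ and the same policy marginal as $\gamma$, such that $|\gamma'[f]-\gamma[f]|\le\|f\|_\infty\|\rho-\gamma_S\|_1$ for all bounded $f$.

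*Proof.* Draw $(s,\theta)\sim\gamma$. Given $s$, draw $s'$ from a maximal coupling of $\gamma_S$ and $\rho$. Then $\Pr(s'\ne s)=\frac12\|\rho-\gamma_S\|_1$. Let $\gamma'$ be the law of $(s',\theta)$. ∎

**Lemma 6.** For $0\le\epsilon\le1/(3\tau)$, the function $\gamma[J_\lambda+\epsilon V_\lambda]$ has a saddle point on $\mathcal X\times[0,\infty)$, and every saddle point has $\lambda\le2/\delta$. For $\epsilon=1/H$, the saddle value is $\Phi_H$. For $\epsilon=0$, it equals both expressions for $J_D$, and the saddle points are the pairs with policy marginal in $\mathcal Q^*$ and $\lambda\in\Lambda^*$.

*Proof.* The set $\mathcal X$ is convex and weakly compact. So the pairs $(\gamma[J_r+\epsilon V_r],\gamma[J_c+\epsilon V_c])$ form a compact convex subset of the plane. The plan $\gamma^q$, with $q$ the point mass at $\bar\theta$, gives a pair whose coordinates are at least $0$ and $\delta$. Lagrange duality under Slater's condition yields a saddle point whose value is the constrained maximum. That value is at most $2$ and at least $\lambda\delta$, so $\lambda\le2/\delta$.

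For $\epsilon=0$, only the policy marginal matters, and every mixture $q$ is the policy marginal of the plan $\gamma^q$. ∎
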